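# Exact Adaptivity via Over-Parameterization on Eigenspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient flow that trains one eigenvalue for each eigenfunction of a kernel adapts to an unknown signal up to logarithmic factors. We ask what happens when an eigenvalue $\lambda$ is multiple and its eigenspace is trained as a whole. The answer depends on how the multiplicity compares with $\ln^2(1/\lambda)$. Above this size, the learned kernel explodes immediately in the sequence model, and in regression on the sphere the flow learns the zero function. At this size, the logarithmic loss on Sobolev classes disappears. For suitable spectra of this critical type, a weighted time average of the trajectory even attains Pinsker's exact minimax constant on all Sobolev ellipsoids simultaneously. The same bound holds in random design regression for smoothness above $1/2$, with a stopping rule that knows neither the smoothness nor the noise level.

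## 1 Introduction

In the neural tangent regime, training a network amounts to gradient flow with a fixed kernel (Jacot et al., 2018). The resulting estimator is linear, and its stopping time has to be matched to the target.

Over-parameterization changes this picture. Multiplicative parameterizations recover sparse vectors without a penalty (Vaškevičius et al., 2019; Zhao et al., 2022). Li and Lin (2024) interpreted the extra factors as trainable kernel eigenvalues. In the sequence model with noise level $\epsilon$, they showed that one stopping time $t\asymp\epsilon^{-1}$ gives nearly optimal rates for a wide range of signals. This was extended to regression by Li and Lin (2025), and Huang et al. (2026) studied the alignment of the learned spectrum. The adaptive rates in this line of work carry logarithmic factors.

These models give each eigenfunction its own parameter. When an eigenvalue is multiple, as on spheres and tori, the method therefore depends on an arbitrary choice of basis. There are two natural ways to remove this choice: train a single eigenvalue for the whole eigenspace, or train a full matrix on it, so that the eigenfunctions move as well. In this work we determine what these methods do.

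### 1.1 Our contributions

**A critical multiplicity.** The two basis-free methods coincide, and their behavior is governed by the ratio of the multiplicity to $\ln^2(1/\lambda)$. When this ratio diverges, no stopping time works. This covers dot-product kernels with polynomial decay on spheres of dimension at least two.

**Removing the logarithm.** At the critical multiplicity, the flow satisfies an oracle inequality with no logarithmic factor. The eigenvalue decay and the order of the stopping time are those of Li and Lin (2024).

**The exact constant.** With slightly faster decay, the averaged flow satisfies the oracle inequality with leading constant one. It therefore attains Pinsker's constant adaptively. We prove this both in the sequence model and for the coupled flow on the empirical least squares loss.

### 1.2 Notations

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the $\ell^2$, $L^2$ and operator norms, and $x_+=\max(x,0)$. Constants $C,c>0$ may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants.

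## 2 Limitations of Diagonal Over-parameterization

Consider the Gaussian sequence model
$$z_j=\theta_j^*+\xi_j,\qquad \xi_j\overset{\text{iid}}{\sim}N(0,\epsilon^2),\qquad j\ge1,$$
with error $\mathcal R(\hat\theta;\theta^*)=\|\hat\theta-\theta^*\|^2$. For $s,Q>0$, let $\Theta(s,Q)=\{\theta:\sum_jj^{2s}\theta_j^2\le Q\}$. The theorem of Pinsker (1980) states that, as $\epsilon\to0$,
$$\inf_{\hat\theta}\sup_{\theta^*\in\Theta(s,Q)}\mathbb E\mathcal R(\hat\theta;\theta^*)=(1+o(1))\,P(s,Q)\,\epsilon^{\frac{4s}{2s+1}},\tag{1}$$
where
$$P(s,Q)=\big(Q(2s+1)\big)^{\frac1{2s+1}}\Big(\frac s{s+1}\Big)^{\frac{2s}{2s+1}}.$$
The value in (1) is attained by a filter $\hat\theta_j=w_jz_j$ with $1\ge w_1\ge w_2\ge\dots\ge0$ depending on $s,Q,\epsilon$.

**Example 2.1 (Coordinatewise rules).** With any depth and any deterministic initialization, stopping time and time averaging, the diagonal flow computes $\hat\theta_j$ from $z_j$ alone. Such a rule cannot be rate optimal for two values of $s$ (Cai, 2008).

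We recall the reason. Suppose the rule is rate optimal on $\Theta(s,Q)$. Put $\theta_j^*=M\epsilon$ for $j\le J\asymp(M\epsilon)^{-2/(2s+1)}$, and zero otherwise. If the constant $M$ is large, Markov's inequality gives $\mathbb P(\hat\theta_j\ge M\epsilon/2)\ge1/2$ for half of these $j$. By Cauchy–Schwarz, the same events have probability at least $e^{-M^2}/4$ under $\theta^*=0$. So the risk at zero is $\gtrsim\epsilon^{4s/(2s+1)}$, which is too large for any smoother class.

**Example 2.2 (Multiple eigenvalues).** A dot-product kernel on the sphere $\mathbb S^d$ is a scalar on the harmonics of degree $k-1$, a space of dimension $m_k\asymp k^{d-1}$. The Gaussian kernel with standard Gaussian inputs in $\mathbb R^d$ has eigenvalues $\lambda_k\propto\varrho^k$, $0<\varrho<1$, with multiplicities $m_k=\binom{k+d-2}{d-1}$. In neither case does the kernel single out an eigenbasis.

The first example shows that coordinates must share information. The second suggests which coordinates should share it.

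## 3 Adapting the Eigenspaces by Over-parameterization

Split the indices into consecutive blocks of sizes $m_1\le m_2\le\cdots$, and put $N_k=m_1+\dots+m_k$. Block $k$ has initial eigenvalue $\lambda_k>0$, with $\lambda_k\to0$. We write $\theta_{[k]}\in\mathbb R^{m_k}$ for the $k$-th block of a sequence, and $\nu_k=\epsilon\sqrt{m_k}$ for the size of its noise. Our benchmark is
$$\mathcal R^*(\theta^*)=\sum_k\omega_k,\qquad \omega_k=\min_{w\in\mathbb R}\mathbb E|wz_{[k]}-\theta^*_{[k]}|^2=\frac{|\theta^*_{[k]}|^2\nu_k^2}{|\theta^*_{[k]}|^2+\nu_k^2}.$$

### 3.1 Gradient flow on eigenspaces

Parameterize $\theta_{[k]}=a_k\beta_k$ with $a_k\in\mathbb R$ and $\beta_k\in\mathbb R^{m_k}$. For a loss $L$, put $r_k=-\nabla_{\theta_{[k]}}L$. The gradient flow is
$$\dot a_k=\langle\beta_k,r_k\rangle,\qquad\dot\beta_k=a_kr_k,\qquad a_k(0)=\lambda_k^{1/2},\quad\beta_k(0)=0.\tag{2}$$
In the sequence model, $r_k=z_{[k]}-\theta_{[k]}$ and each block evolves separately. The case $m_k\equiv1$ is the two-layer flow of Li and Lin (2024).

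**Proposition 3.1.** *For a smooth loss depending on finitely many blocks, parameterize instead $\theta_{[k]}=A_kv_k$ with a full $m_k\times m_k$ matrix $A_k$. Run gradient flow from $A_k(0)=\lambda_k^{1/2}I$, $v_k(0)=0$. Then $\theta(t)$ is the same as in (2), and $A_kA_k^\top=\lambda_kI+\beta_k\beta_k^\top$.*

Thus (2) also describes the training of eigenfunctions inside each eigenspace. Our first theorem identifies the critical size of these spaces.

**Theorem 3.2.** *Suppose $m_k/\ln^2k\to\infty$ and $\ln(1/\lambda_k)/\sqrt{m_k}\to c_*\in[0,\infty]$. Put $t_*=c_*/(2\epsilon)$.*

1. *For every $\theta^*\in\ell^2$, almost surely, $\theta(t)\in\ell^2$ and $\sum_km_ka_k(t)^2<\infty$ for all $t<t_*$.*
2. *For every $\theta^*\in\ell^2$, almost surely, $|\theta_{[k]}(t)|\to\infty$ and $a_k(t)\to\infty$ as $k\to\infty$, for all $t>t_*$.*
3. *If $c_*=\infty$ and $t=O(\epsilon^{-1})$ is deterministic, then $\epsilon^{-4s/(2s+1)}\sup_{\Theta(s,Q)}\mathbb E\mathcal R(\theta(t);\theta^*)\to\infty$ as $\epsilon\to0$.*

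So among these spectra, a stopping time $t\asymp\epsilon^{-1}$ can be rate optimal only if $m_k\asymp\ln^2(1/\lambda_k)$. For the Gaussian kernel of Example 2.2, $t_*$ is infinite when $d=2$, finite and positive when $d=3$, and zero when $d\ge4$.

The next theorem treats the critical multiplicity when coordinate $j$ starts with eigenvalue $\asymp j^{-\gamma}$.

**Theorem 3.3.** *Let $m_k\asymp\ln^2(ek)$ and $\lambda_k\asymp N_k^{-\gamma}$, and let $1<\gamma'<\gamma$. There is $B_2>0$ such that, for any fixed $B_1\in(0,B_2]$ and $B>0$,*
$$\mathbb E\mathcal R(\theta(t);\theta^*)\lesssim\mathcal R^*(\theta^*)+\epsilon^{2-1/\gamma'}\qquad\text{as }\epsilon\to0,$$
*uniformly over $B_1\le\epsilon t\le B_2$ and $\|\theta^*\|\le B$.*

### 3.2 Towards the exact constant

We now average the trajectory with linear weights:
$$\bar\theta(T)=\frac2{T^2}\int_0^Tt\,\theta(t)\,dt.$$

**Assumption 1.** There are $c_*\in(0,\infty)$ and $\alpha>0$ such that
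$$\ln(1/\lambda_k)=c_*\sqrt{m_k}+O(\ln(em_k)),\qquad m_k\ge(\ln k)^{2+\alpha}\text{ for large }k,\qquad m_{k+1}/m_k\to1.$$

One example is $m_k=\lceil\ln^3(k+1)\rceil$ with $\lambda_k=\exp(-\ln^{3/2}(k+1))$. Another is the Gaussian kernel of Example 2.2 in dimension three.

**Theorem 3.4.** *Under Assumption 1, let $t_*=c_*/(2\epsilon)$ be the explosion time, $\delta=1/\ln\ln t_*$ and $T=(1-\delta)t_*$. For every $B>0$, uniformly over $\|\theta^*\|\le B$,*
$$\mathbb E\mathcal R(\bar\theta(T);\theta^*)\le(1+C\sqrt\delta)\,\mathcal R^*(\theta^*)+\epsilon^{2-o(1)}\qquad\text{as }\epsilon\to0.$$

**Corollary 3.5.** *In the same setting,*
$$\mathbb E\mathcal R(\bar\theta(T);\theta^*)\le(1+o(1))\inf_{1\ge w_1\ge w_2\ge\dots\ge0}\ \sum_j\big[(1-w_j)^2(\theta_j^*)^2+\epsilon^2w_j^2\big]+\epsilon^{2-o(1)}.$$
*Consequently, for every $s>0$ and $Q>0$,*
$$\sup_{\theta^*\in\Theta(s,Q)}\mathbb E\mathcal R(\bar\theta(T);\theta^*)=(1+o(1))\,P(s,Q)\,\epsilon^{\frac{4s}{2s+1}}.$$

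The infimum covers ridge regression, gradient flow and spectral cut-off with oracle tuning, for every kernel that orders the basis in the same way.

### 3.3 Beyond the sequence model

Let $(e_j)$ be orthonormal in $L^2(\mu)$. Given data $(x_i,y_i)_{i\le n}$, run (2) on the first $K$ blocks with
$$L=\frac1{2n}\sum_{i=1}^n\big(y_i-f(x_i)\big)^2,\qquad f=\sum_{k\le K}a_k\langle\beta_k,e_{[k]}\rangle.$$
Write $f_t$ for the trajectory and $\bar f_T$ for its linearly weighted average. The blocks are now coupled. We use the last eigenvalue as a clock:
$$\hat T=\min\Big(n,\ \inf\{t:a_K(t)^2\ge\lambda_K^{\delta}\}\Big),\qquad\delta=1/\ln\ln n.$$

**Theorem 3.6.** *Let $y_i=f^*(x_i)+\varepsilon_i$ with independent $x_i\sim\mu$ and $\varepsilon_i\sim N(0,\sigma^2)$, where $\sigma>0$ is fixed, and put $\epsilon=\sigma/\sqrt n$. Suppose $\sup_j\|e_j\|_\infty<\infty$ and Assumption 1 holds. Suppose also that, for some constant $C_0$, $m_k\le(\ln k)^{C_0}$ for large $k$ and $n\le K\le n^{C_0}$. Fix $b,B>0$. Then, uniformly over $f^*=\sum_j\theta_j^*e_j$ with*
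$$\sum_jj^b|\theta_j^*|\le B,\qquad\sum_{k\ge K}|\theta^*_{[k]}|^2\le B/n,\tag{3}$$
*we have*
$$\mathbb E\|\bar f_{\hat T}-f^*\|^2\le(1+C\sqrt\delta)\,\mathcal R^*(\theta^*)+n^{-1+o(1)}.$$
*In particular, for all $s>1/2$ and $Q>0$, the maximal risk over $\Theta(s,Q)$ is at most $(1+o(1))P(s,Q)(\sigma^2/n)^{2s/(2s+1)}$.*

Above the critical multiplicity, the failure in Theorem 3.2 also has a counterpart in regression.

**Theorem 3.7.** *Let $\mu$ be uniform on $\mathbb S^d$, $d\ge2$, and let $e_{[k]}$ be an orthonormal basis of the harmonics of degree $k-1$. Suppose $\eta_K:=\ln(1/\lambda_K)/\sqrt{m_K}\to0$. Fix any data with $x_i\ne\pm x_l$ for $i\ne l$. Then, as $K\to\infty$,*
$$\sup_{t\ge0}\|f_t\|^2=O(\eta_K),$$
*although $f_t(x_i)\to y_i$ for every $i$ and every $t>0$.*

This applies to polynomially decaying eigenvalues for all $d\ge2$. It also applies to the Gaussian kernel on $\mathbb S^d$ for $d\ge4$, since then $\ln(1/\lambda_k)\asymp k\ln k=o(\sqrt{m_k})$.

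### 3.4 Discussion of the results

**Why the multiplicity is $\ln^2(1/\lambda)$.** A block stays near zero and is then fitted abruptly, at about time $\ln(1/\lambda_k)/(2|z_{[k]}|)$. For pure noise, $|z_{[k]}|\approx\epsilon\sqrt{m_k}$. At the critical multiplicity, noise blocks of high index therefore all arrive at the same time $t_*$.

**Why the weights are linear.** A block with signal-to-noise ratio $\varsigma=|\theta^*_{[k]}|^2/\nu_k^2$ arrives earlier, near $t_*/\sqrt{1+\varsigma}$. The weight $2t/t_*^2$ gives the remaining time the mass $\varsigma/(1+\varsigma)$. This is exactly the optimal coefficient in the definition of $\omega_k$.

**Misaligned signals.** Li and Lin (2024) consider signals whose $i$-th largest coefficient has size $\asymp i^{-(p+1)/2}$ and index $\asymp i^q$. Since $\omega_k\le\min(|\theta^*_{[k]}|^2,\nu_k^2)$, the blocks of Theorem 3.3 give $\mathcal R^*\lesssim I\epsilon^2\ln^2I+I^{-p}$ for every $I\ge2$. For $\gamma>(p+1)/2$ we thus recover their rate $(\epsilon\ln(1/\epsilon))^{2p/(p+1)}$.

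When $q=1$, the bound $\mathcal R^*\le N_k\epsilon^2+\sum_{j>N_k}(\theta_j^*)^2$ improves this to $\epsilon^{2p/(p+1)}$. Theorem 3.4 with $m_k\asymp\ln^{2+\alpha}(ek)$ also retains adaptivity to misalignment, with $\ln^{2+\alpha}$ in place of $\ln^2$.

**Comparison with previous works.**

- *Over-parameterized flows.* The rates of Li and Lin (2024, 2025) contain logarithms, and Example 2.1 rules out exact rate adaptivity for the diagonal sequence flow at deterministic times. J. Li et al. (2023) share a scalar within groups to recover group-sparse vectors. Here the group size is tied to the initial eigenvalue, which produces both the transition and the exact constant.
- *Sharp adaptive estimation.* Pinsker's constant was first attained adaptively by the explicit block estimator of Efromovich and Pinsker (1984); see Efromovich (1996) for random designs. Our benchmark and its comparison with monotone filters come from this tradition, notably Cavalier and Tsybakov (2001). The new point is that an unpenalized gradient flow carries out this shrinkage. We know of no earlier gradient flow shown to attain Pinsker's constant adaptively.
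- *Time averaging.* Uniform averages of sparse trajectories are related to the lasso (Osher et al., 2016; Berthier, 2025). Our use of linear weights builds on that observation.

### 3.5 Proof outline

**Equation analysis.** Lemma B.1 shows that the trajectory of one block is within a constant of a step function in $L^1(dt)$. It remains true when the residual is perturbed in an arbitrary direction, provided the perturbation has integral at most $1/2$.

**The generalization error.** Lemma C.1 turns this into a deterministic bound for each block with typical noise. Summing over blocks proves Theorem 3.4. In regression, a continuity argument shows that the coupling between blocks is an admissible perturbation.

## 4 Conclusion and Future Work

Eigenspaces of dimension about $\ln^2(1/\lambda)$ allow gradient flow to pool just enough information for exact adaptation, while much larger ones destroy learning.

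The results have limitations. We assume independent Gaussian noise, whereas Li and Lin (2024) allow dependent sub-Gaussian noise. The exact constant is proved only for the averaged flow with super-polynomial eigenvalue decay, and our bound approaches it slowly. It would be interesting to treat overlapping bands of trainable entries, and smoothness $s\le1/2$ in regression.

## A Additional related works

**Blocks and early stopping.** Blocks of polylogarithmic length remove logarithmic factors from wavelet thresholding (Hall et al., 1998; Cai, 1999). For linear iterations, residual-based stopping gives rate adaptivity over a range of smoothness (Blanchard et al., 2018).

**Linear networks.** Hyperbolic coordinates and abrupt learning after a logarithmic delay appear in Saxe et al. (2014). Closing the dynamics on quadratic expressions in the weights, as in Section B.1, goes back to Fukumizu (1998). Azulay et al. (2021) study the implicit bias of a scalar times a vector and of fully connected linear networks.

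## B Analysis of the gradient flow

We suppress the block index in this section.

### B.1 Proof of Proposition 3.1

The matrix flow is $\dot A=rv^\top$, $\dot v=A^\top r$. Differentiation shows that both triples
$$(Av,\ AA^\top,\ |v|^2)\qquad\text{and}\qquad(a\beta,\ \lambda I+\beta\beta^\top,\ a^2-\lambda)$$
solve
$$\dot\theta=(M+wI)r,\qquad\dot M=r\theta^\top+\theta r^\top,\qquad\dot w=2\langle\theta,r\rangle$$
with $(\theta,M,w)(0)=(0,\lambda I,0)$. Taken over all blocks, this is a closed system with a locally Lipschitz right-hand side. Its solution is unique. ∎

### B.2 The perturbed flow

**Lemma B.1.** *Let $z\ne0$, and run (2) on one block with $r=z-\theta+h(t)$, where $\int_0^\infty|h|\,dt\le1/2$. Put*
$$\varphi_*=\tfrac12\operatorname{arsinh}(2|z|/\lambda),\qquad\tau=\varphi_*/|z|.$$
*With absolute constants $c,C$:*

*(a) $|\theta|\le a^2\le\lambda+|\theta|$ and $|\theta(t)|\le\lambda e^{2|z|t}$.*

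*(b) $a(t)^2\ge c\min(\lambda e^{2|z|t},|z|)$.*

*(c) $\int_0^\infty|\theta(t)-z\mathbf 1\{t\ge\tau\}|\,dt\le C$.*

*(d) If $h=0$, then $|\theta(t)|\le|z|$ and $|z-\theta(t)|\le\varphi_*/t$.*

*Proof.* (a) The quantity $a^2-|\beta|^2=\lambda$ is conserved, which gives the first two inequalities. Write $a=\sqrt\lambda\cosh\varphi$ and $|\beta|=\sqrt\lambda\sinh\varphi$, so that $|\theta|=\frac\lambda2\sinh2\varphi$. Where $\beta\ne0$,
$$\dot\varphi=\langle\beta/|\beta|,\,z+h\rangle-|\theta|\le|z|+|h|.\tag{4}$$
Hence
$$|\theta(t)|\le\tfrac\lambda2\sinh(2|z|t+1)\le\lambda e^{2|z|t}.\tag{5}$$

(b) Let $u=z/|z|$ and $\chi=\langle\beta,u\rangle/a\in(-1,1)$. Then
$$\dot\chi=\langle u-\chi\beta/a,\,r\rangle=|z|(1-\chi^2)-\lambda\chi+\langle u-\chi\beta/a,\,h\rangle.$$
Since $|u-\chi\beta/a|^2\le1-\chi^2$, we have $\dot\chi\ge-\lambda\chi-|h|$. Together with $\chi(0)=0$, this gives $\chi\ge-1/2$.

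Thus $g=a+\langle\beta,u\rangle$ lies in $[a/2,2a]$. Using $\langle\beta+au,z\rangle=|z|g$ and $\langle\beta+au,\theta\rangle\le a^2g$, we obtain
$$\dot g=\langle\beta+au,r\rangle\ge|z|g-a^2g-2a|h|\ge(|z|-4g^2-4|h|)\,g.$$
So $W=g^{-2}$ satisfies $\dot W\le(-2|z|+8|h|)W+8$, with $W(0)=1/\lambda$. By Grönwall's inequality,
$$a(t)^{-2}\le4W(t)\le4e^4\big(\lambda^{-1}e^{-2|z|t}+4/|z|\big).$$

(c) Before time $\tau$, (5) gives
$$\int_0^\tau|\theta|\,dt\le\frac\lambda{4|z|}\big(\cosh(2\varphi_*+1)-\cosh1\big)\le\frac{e\lambda\sinh2\varphi_*}{4|z|}=\frac e2.$$

For later times, put $G=|z-\theta|$ and $D=\lambda+|z|$. We have $\dot\theta=(a^2I+\beta\beta^\top)r$, and this matrix has eigenvalues in $[a^2,2a^2]$. Hence $\dot G\le-a^2G+2a^2|h|$ almost everywhere. By (a), $a^2\le D+G$, so
$$\frac d{dt}\ln(D+G)\le2|h|-\frac{a^2G}{D+G}.$$
Since $G(0)\le D$, integration gives $D+G\le2eD$ and then $\int_0^\infty a^2G\,dt\le CD$.

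For $t\ge\tau$ we have $\lambda e^{2|z|t}\ge4|z|$. So (b) and $a^2\ge\lambda$ give $a^2\ge cD$. Therefore $\int_\tau^\infty G\,dt\le C$.

(d) When $h=0$, the vector $\beta$ stays parallel to $z$, and (4) becomes $\dot\varphi=|z|-\frac\lambda2\sinh2\varphi$. Thus $\varphi$ increases to $\varphi_*$, and $G=\dot\varphi$ decreases. It follows that $|\theta|\le|z|$ and $tG(t)\le\varphi(t)\le\varphi_*$. ∎

## C Main proofs

We use two consequences of Lemma B.1 repeatedly. First, $\operatorname{arsinh}y\le\ln(1+2y)$. So whenever $\ln(1+1/\lambda_k)\lesssim\sqrt{m_k}$, block $k$ has
$$\varphi_*\le\tfrac12\ln(1+1/\lambda_k)+2|z_{[k]}|\lesssim\sqrt{m_k}+|z_{[k]}|.\tag{6}$$
Second, Gaussian concentration gives $\mathbb Ee^{u|\xi_{[k]}|}\le e^{u\nu_k+u^2\epsilon^2/2}$ for $u\ge0$. In the sequence model, part (a) then yields
$$\mathbb E|\theta_{[k]}(t)|^2\le\lambda_k^2\exp\big(4t(|\theta^*_{[k]}|+\nu_k)+8t^2\epsilon^2\big).\tag{7}$$

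### C.1 Proof of Theorem 3.2

By chi-squared concentration and the Borel–Cantelli lemma, $|z_{[k]}|/\nu_k\to1$ almost surely.

If $t<t_*$, Lemma B.1(a) gives $|\theta_{[k]}|\le a_k^2\le2e^{-\eta\sqrt{m_k}}$ for some $\eta>0$ and all large $k$. Since $\sqrt{m_k}/\ln k\to\infty$, the series $\sum_km_ke^{-\eta\sqrt{m_k}}$ converges. This proves part 1.

If $t>t_*$, then $\varphi_*=\frac12\ln(1/\lambda_k)+O(\ln m_k)$, so $\varphi_*/|z_{[k]}|\to t_*$. By Lemma B.1(a) and (d),
$$a_k^2\ge|\theta_{[k]}|\ge(1-t_*/t+o(1))\,|z_{[k]}|\to\infty.$$
This proves part 2.

For part 3, fix $M\ge1$ and let $J=\lfloor(Q/(M\epsilon^2))^{1/(2s+1)}\rfloor$. Put $\theta_j^*=\sqrt M\epsilon$ for $j\le J$ and zero otherwise, so that $\theta^*\in\Theta(s,Q)$. A block meeting $(J/2,J]$ has $km_k\ge J/2$. Hence $\sqrt{m_k}/\ln(1/\epsilon)\to\infty$ uniformly over such blocks.

Since $c_*=\infty$, (7) gives $\mathbb E|\theta_{[k]}(t)|^2\le\lambda_k^2e^{C_M\sqrt{m_k}}\le\epsilon^4$ for these blocks when $\epsilon$ is small. The risk is then at least
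$$\tfrac J2\big(M\epsilon^2/2-\epsilon^4\big)\gtrsim(M\epsilon^2)^{2s/(2s+1)},$$
with a constant independent of $M$. As $M$ is arbitrary, the claim follows. ∎

### C.2 Proof of Theorem 3.3

Note that $\omega_k\ge\frac12\min(|\theta^*_{[k]}|^2,\nu_k^2)$.

**The signal term.** If $|\theta^*_{[k]}|>\nu_k$, Lemma B.1(d) and (6) give
$$|\theta_{[k]}(t)-\theta^*_{[k]}|\le|\xi_{[k]}|+\varphi_*/t\lesssim|\xi_{[k]}|+\nu_k.$$
The risk of this block is $\lesssim\nu_k^2\lesssim\omega_k$.

**The noise term.** If $|\theta^*_{[k]}|\le\nu_k$, the risk of the block is at most $4\omega_k+2\mathbb E|\theta_{[k]}(t)|^2$. Fix $\gamma''\in(\gamma',\gamma)$. Since $\sqrt{m_k}\asymp\ln(ek)$, Lemma B.1(d) and (7) give, for $B_2$ small enough,
$$\mathbb E|\theta_{[k]}(t)|^2\lesssim\min\big(\nu_k^2,\ k^{-2\gamma}e^{8B_2\sqrt{m_k}}\big)\lesssim\min(\nu_k^2,\ k^{-2\gamma''}).$$
Splitting the sum over $k$ at $\epsilon^{-1/\gamma''}$ bounds it by $C\epsilon^{2-1/\gamma''}\ln^2(1/\epsilon)\lesssim\epsilon^{2-1/\gamma'}$. ∎

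### C.3 The error of one block

In Sections C.3–C.5, Assumption 1 holds, $\epsilon$ is small, $\ell=\ln(1/\epsilon)$ and $\delta\asymp1/\ln\ell$. Put
$$t_*=c_*/(2\epsilon),\qquad T_-=(1-5\delta/4)t_*,\qquad T_+=(1-3\delta/4)t_*.$$

Call block $k$ *late* if $\sqrt{m_k}\ge\ell/\delta^2$, and *early* otherwise. An early block has $\ln k\lesssim(\ell/\delta^2)^{2/(2+\alpha)}=o(\ell)$. So there are $\epsilon^{-o(1)}$ early blocks, and
$$\sum_{k\text{ early}}\nu_k^2\le\epsilon^{2-o(1)}.\tag{8}$$
For late blocks,
$$\inf_{k\text{ late}}\frac{\delta\sqrt{m_k}}{\ln(km_k/\epsilon)}\to\infty.\tag{9}$$
Indeed, $\delta\sqrt{m_k}/\ell\ge1/\delta$ and $\delta\sqrt{m_k}/\ln m_k\gtrsim\delta\sqrt\ell$. If $\ln k>\ell$, then also $\delta\sqrt{m_k}/\ln k\ge\delta\ell^{\alpha/2}$.

Call block $k$ *typical* if
$$\big||\xi_{[k]}|^2-\nu_k^2\big|\le\delta^2\nu_k^2,\qquad|\langle\xi_{[k]},\theta^*_{[k]}\rangle|\le\delta^2\nu_k|\theta^*_{[k]}|.$$
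Suppose $\xi_{[k]}$ is centered Gaussian with covariance $\epsilon^2\Sigma$, where $\|\Sigma-I\|\le\delta^3$. Gaussian and chi-squared tail bounds, with (9), show that for every fixed $M$ and every late $k$,
$$\mathbb P(k\text{ is not typical})\le4e^{-c\delta^4m_k}\le\big(\epsilon/(km_k)\big)^M.\tag{10}$$

**Lemma C.1.** *Let block $k$ follow the flow of Lemma B.1 with $z=\theta^*+\xi$ and $|\theta^*|\le B$, where the block index is suppressed. Let $T\in[T_-,T_+]$. For small $\epsilon$:*

*(a) $|\bar\theta(T)-\theta^*|\le\frac2T\int_0^T|\theta-\theta^*|\,dt\le C(|\xi|+\nu)$.*

*(b) If the block is late and typical and $|\theta^*|^2\le\delta\nu^2/2$, then $\sup_{t\le T}|\theta(t)|\le\epsilon^2/k^2$.*

*(c) If the block is late and typical, then $|\bar\theta(T)-\theta^*|^2\le(1+C\sqrt\delta)\omega+C\epsilon^2/k^2$.*

*Proof.* (a) Lemma B.1(c) gives $\int_0^\infty|z-\theta|\,dt\le\varphi_*+C$. Now use (6) and $T\asymp1/\epsilon$.

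(b) Typicality gives $|z|\le(1+\delta/3)\nu$, so $2|z|T\le(1-\delta/3)c_*\sqrt m$. By Lemma B.1(a), Assumption 1 and (9),
$$|\theta(t)|\le\exp\big(-c_*\delta\sqrt m/3+C\ln(em)\big)\le\epsilon^2/k^2.$$

(c) If $|\theta^*|^2\le\delta\nu^2/2$, then $|\theta^*|^2\le(1+\delta)\omega$, and the claim follows from (b).

Otherwise, put $w=|\theta^*|^2/(|\theta^*|^2+\nu^2)$, so that $\omega=w\nu^2\ge\delta\nu^2/3$. Typicality gives
$$|z|^2=(1+O(\delta^2))(|\theta^*|^2+\nu^2).$$
In particular $\lambda\le\epsilon\le|z|$, and $\ln|z|=o(\delta\sqrt m)$ by (9). Hence
$$2\varphi_*=\ln(|z|/\lambda)+O(1)=(1+O(\delta))\,c_*\sqrt m,$$
and so
$$\frac{\tau^2}{T^2}=(1+O(\delta))\frac{\nu^2}{|z|^2}=(1+O(\delta))(1-w).$$

Integrating Lemma B.1(c) against the weight $2t/T^2$ gives
$$\big|\bar\theta(T)-(1-\tau^2/T^2)_+\,z\big|\le C/T\le C\epsilon.$$
Since $(1-w)|z|\le C\nu$ and $\epsilon\le\delta\nu$, it follows that
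$$|\bar\theta(T)-wz|\le C\delta\nu\le C\sqrt{\delta\omega}.$$

Finally, $\omega=(1-w)^2|\theta^*|^2+w^2\nu^2$, so typicality gives
$$|wz-\theta^*|^2=(1-w)^2|\theta^*|^2+w^2|\xi|^2-2w(1-w)\langle\xi,\theta^*\rangle\le(1+2\delta^2)\,\omega.$$
The triangle inequality completes the proof. ∎

### C.4 Proofs of Theorem 3.4 and Corollary 3.5

Apply Lemma C.1 with $h=0$. Early blocks contribute at most $\epsilon^{2-o(1)}$ to the risk, by part (a) and (8). Late typical blocks contribute at most $(1+C\sqrt\delta)\mathcal R^*+C\epsilon^2$, by part (c). On the event that a late block $k$ is not typical, part (a), Cauchy–Schwarz and (10) bound its expected error by
$$C\nu_k^2\,\mathbb P(k\text{ is not typical})^{1/2}\le C\epsilon^2/k^2.$$
Summing over $k$ proves the theorem.

For the corollary, take a non-increasing filter $w$. On each block, replace it by its largest value there, and call the result $\tilde w$. This does not increase the bias. Given $\eta>0$, choose $k_0$ with $m_k\le(1+\eta)m_{k-1}$ for $k>k_0$. The value of $\tilde w$ on block $k$ is at most every value of $w$ on block $k-1$, so
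$$\sum_j\tilde w_j^2\le N_{k_0}+(1+\eta)\sum_jw_j^2.$$
Thus $\mathcal R^*$ is at most $1+\eta$ times the risk of $w$, plus $N_{k_0}\epsilon^2$. Let $\eta\to0$ slowly enough that $N_{k_0}\le\ell$. This proves the first claim, and the second follows from (1). ∎

### C.5 Proof of Theorem 3.6

Put $\xi_j=\frac1n\sum_i\varepsilon_ie_j(x_i)$ and $z_j=\theta_j^*+\xi_j$. Then $r_k=z_{[k]}-\theta_{[k]}+h_k$, where
$$h_k(t)=\frac1n\sum_i(f^*-f_t)(x_i)\,e_{[k]}(x_i)-\big(\theta^*_{[k]}-\theta_{[k]}(t)\big).$$

**A good event.** By (3), the tail $f^*_>=\sum_{j>N_K}\theta_j^*e_j$ satisfies $\|f^*_>\|_\infty\le Cn^{-b}$. Hoeffding's inequality and a union bound show that, with probability $1-O(n^{-10})$, for all $j,l\le N_K$,
$$\Big|\frac1n\sum_ie_j(x_i)e_l(x_i)-\mathbf 1\{j=l\}\Big|\le C\sqrt{\frac{\ln n}n},\qquad\Big|\frac1n\sum_ie_j(x_i)f^*_>(x_i)\Big|\le Cn^{-b}\sqrt{\frac{\ln n}n}.$$
Since $m_K=n^{o(1)}$, these bounds imply, for all $k\le K$ and all $t$,
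$$|h_k(t)|\le n^{-1/2+o(1)}\Big(\sum_{l\le K}|\theta_{[l]}(t)-\theta^*_{[l]}|+n^{-b}\Big).\tag{11}$$

Given such inputs, $\xi_{[k]}$ is centered Gaussian with covariance $\epsilon^2(I+O(n^{-1/3}))$. So, by (10) and Gaussian tail bounds, there is an event $\mathcal A$ of probability $1-O(n^{-10})$ on which (11) holds, all late blocks $k\le K$ are typical, and $|\xi_{[k]}|\le\nu_k\ln n$ for all $k\le K$. We work on $\mathcal A$ until the last step.

**The coupling is small.** Let $T'$ be the largest time in $[0,T_+]$ such that $\int_0^{T'}|h_k|\,dt\le1/2$ for all $k\le K$. Replacing $h_k$ by zero after $T'$ does not change the trajectory on $[0,T']$, so Lemma C.1 controls it there.

Part (a) gives $\int_0^{T'}|\theta_{[k]}-\theta^*_{[k]}|\,dt\le n^{o(1)}$ for every block. For a late block with $|\theta^*_{[k]}|\le\epsilon$, part (b) improves this to $C(|\theta^*_{[k]}|/\epsilon+\epsilon/k^2)$. There are $n^{o(1)}$ early blocks, so
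$$\sum_{k\le K}\int_0^{T'}|\theta_{[k]}-\theta^*_{[k]}|\,dt\le n^{o(1)}\Big(1+\sum_j\min(1,|\theta_j^*|/\epsilon)\Big).$$
By (3), the last sum is at most $J+BJ^{-b}/\epsilon$ for every $J\ge1$. It is therefore $O(n^{1/(2+2b)})$.

Inserting this into (11) gives
$$\max_{k\le K}\int_0^{T'}|h_k|\,dt\le n^{-b/(2+2b)+o(1)}<1/2.$$
By continuity, $T'=T_+$.

**The stopping time.** Block $K$ is late. By typicality and (3), $|z_{[K]}|=(1+O(\delta^2))\nu_K$. So, uniformly in $u\in[0,1]$,
$$\ln\big(\lambda_Ke^{2|z_{[K]}|ut_*}\big)=-c_*\sqrt{m_K}\,(1-u+o(\delta)),\qquad\ln\lambda_K^\delta=-c_*\sqrt{m_K}\,(\delta+o(\delta)).$$
Moreover, $\lambda_K^\delta=o(|z_{[K]}|)$ by (9). Lemma B.1(a) now gives $a_K(t)^2<\lambda_K^\delta$ for $t\le T_-$, and Lemma B.1(b) gives $a_K(T_+)^2>\lambda_K^\delta$. Since $T_+<n$, we conclude that $\hat T\in[T_-,T_+]$.

**The error.** Lemma C.1 is deterministic, so it applies at time $\hat T$. Use part (c) for late blocks, part (a) and (8) for early blocks, and (3) for the untrained blocks. This gives
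$$\|\bar f_{\hat T}-f^*\|^2\le(1+C\sqrt\delta)\mathcal R^*+n^{-1+o(1)}\qquad\text{on }\mathcal A.$$

To treat the complement of $\mathcal A$, let $S=\sum_{k\le K}|\beta_k|^2$ and $f_t(X)=(f_t(x_i))_{i\le n}$. For any data, (2) and the conservation law give
$$\dot S=\frac2n\langle y-f_t(X),f_t(X)\rangle\le\frac{|y|^2}{2n},\qquad\|f_t\|^2\le\big(\max_k\lambda_k+S\big)S.\tag{12}$$
Since $\hat T\le n$ and $\mathbb E|y|^8\lesssim n^4$, we obtain $\mathbb E\|\bar f_{\hat T}-f^*\|^4\lesssim n^4$. By Cauchy–Schwarz, the complement of $\mathcal A$ contributes $O(n^{-3})$ to the risk.

Finally, for $s>1/2$, the class $\Theta(s,Q)$ satisfies (3) with any $b\in(0,s-1/2)$ and a suitable $B$. The last claim follows from the bound on $\mathcal R^*$ in Section C.4. ∎

### C.6 Proof of Theorem 3.7

We may assume $y\ne0$. Constants may depend on the data and the spectrum, but not on $K$.

Let $E_k$ be the $n\times m_k$ matrix with rows $e_{[k]}(x_i)^\top$. By the addition formula, the entries of $E_kE_k^\top/m_k$ are $P_{k-1}(\langle x_i,x_l\rangle)$. Here the normalized Gegenbauer polynomials satisfy $P_k(1)=1$, $|P_k|\le1$ on $[-1,1]$, and $P_k(u)\to0$ for $|u|<1$ (Atkinson and Han, 2012, Chapter 2). Hence $\|E_k\|^2\le nm_k$, and $E_kE_k^\top\succeq m_kI/2$ for all $k\ge k_1$, for some $k_1$.

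The residual $\rho=y-f_t(X)$ satisfies
$$\dot\rho=-H\rho,\qquad H=\frac1n\sum_{k\le K}E_k(a_k^2I+\beta_k\beta_k^\top)E_k^\top.$$
Put $\Gamma=\sum_{k\le K}m_ka_k^2$, and let $S$ be as in (12). While $S\le1$, we have $\sum_{k<k_1}m_ka_k^2\le C\le C'm_{k_1}a_{k_1}^2$. Therefore
$$c\,\Gamma I\preceq H\preceq2\Gamma I\qquad\text{while }S\le1.\tag{13}$$
Also, $|\rho|$ is non-increasing, so (12) gives $\dot S\le C|\rho|\le C$.

**The loss drops quickly.** Let $t_1=M\eta_K$, with $M$ a large constant. For large $K$, we have $S\le Ct_1\le1$ on $[0,t_1]$. Suppose that $\int_0^{t_1}\Gamma\,dt\le c_1:=1/(8\sqrt{2n})$. Then $|\rho-y|\le2c_1|y|$ on this interval. With $z=E_K^\top y/n$, it follows that
$$|r_K-z|\le|z|/4,\qquad|z|\ge c\sqrt{m_K}.$$

Let $u=z/|z|$. The quantity $\langle\beta_K,u\rangle$ increases, so $g=a_K+\langle\beta_K,u\rangle$ lies in $[a_K,2a_K]$. Moreover,
$$\dot g=\langle\beta_K+a_Ku,r_K\rangle\ge|z|g-a_K|z|/2\ge|z|g/2.$$
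For $M$ large, this gives $4a_K(t_1)^2\ge\lambda_Ke^{|z|t_1}\ge1/\lambda_K$. That contradicts $a_K^2\le\lambda_K+1$ when $K$ is large.

Hence $\int_0^{t_1}\Gamma\,dt>c_1$, and (13) gives $|\rho(t_1)|\le e^{-cc_1}|y|$. Thus $|f_t(X)|\ge c$ for all $t\ge t_1$.

**The weights stay small.** By Cauchy–Schwarz, $|f_t(X)|^2\le n\Gamma S$. So $\Gamma\ge c/S$ for $t\ge t_1$. While $S\le1$, (13) therefore gives
$$\frac d{dt}|\rho|\le-\frac{c|\rho|}S,\qquad\frac d{dt}\ln S\le\frac{C|\rho|}S\le-C'\frac d{dt}|\rho|.$$
Integrating yields $S(t)\le S(t_1)e^{C'|y|}\le C\eta_K$. For large $K$ this is below $1$, so the bound holds for all time.

By (12), $\sup_t\|f_t\|^2\le C\eta_K$. Finally, $|\rho(t)|\le|y|e^{-c(t-t_1)/\eta_K}$ for $t\ge t_1$, which tends to zero for each fixed $t>0$. ∎
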